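# Omniscient Oracles for Confident and Consistent Partial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial learner succeeds on a function if exactly one of its conjectures recurs forever and this conjecture is correct. An oracle is omniscient for a learning criterion if it makes the class of all recursive functions learnable. Gao and Stephan left open the problem of characterising the omniscient oracles for confident and for essentially class consistent partial learning. The present work settles the confident case. A class is confidently partially learnable relative to $A$ iff it is contained in a $\Pi^0_3(A)$ class of recursive functions, and the set of omniscient oracles is $\Pi^1_1$-complete. Hence no Borel condition describes these oracles. The hardness is witnessed by oracles which are neither high nor PA-complete, whereas an exact arithmetical criterion is obtained for PA-complete oracles. For essentially class consistent partial learning, an omniscient oracle is constructed which has hyperimmune-free degree and computes no diagonally non-recursive function.

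## 1 Introduction

In the model of Gold [9], a learner reads the values of a recursive function and has to converge to a programme for it. No recursive learner does this for the whole class $REC$ of recursive functions. Adleman and Blum [1] proved that an oracle removes this obstacle iff it is high, and Fortnow and his coauthors [4] studied such *omniscient* oracles for further criteria.

Osherson, Stob and Weinstein [17] introduced partial learning, under which $REC$ is learnable without any oracle. Oracles matter again when the learner is constrained. Jain and Stephan [10] showed that the omniscient oracles for consistent partial learning are those of hyperimmune degree. Gao and Stephan [5] considered two other constraints. The first is confidence, due in this setting to Gao, Stephan, Wu and Yamamoto [6]: the learner has to single out one conjecture on every input, recursive or not. Gao and Stephan proved that every omniscient oracle for confident partial learning is high$_2$, and that every high$_2$ oracle above a low PA-complete set is omniscient [5, Theorems 14 and 16]. They also found a 2-generic high$_2$ oracle which is not omniscient [5, Theorem 17]. The second constraint is essential class consistency, for which PA-complete oracles and oracles of hyperimmune degree are omniscient. For both criteria they left the characterisation of the omniscient degrees open. Later work of Gao, Stephan and Zilles [7, 8] treats partial learning of languages and its combination with approximation; the bounds just quoted appear to have remained the best known.

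The main result of the present work, Theorem 9, determines the complexity of omniscience for confident partial learning: it is $\Pi^1_1$-complete. Highness, high$_2$-ness, PA-completeness and bounding a low PA-complete set are Borel properties of an oracle. So no combination of properties of this kind can close the gap between the necessary and the sufficient condition of [5]. The theorem also supplies omniscient oracles which are neither high nor PA-complete.

The starting point is a characterisation of all confidently partially learnable classes. It shows that $A$ is omniscient iff $REC$ is a $\Pi^0_3(A)$ class, and so connects the problem with Shoenfield's theorem [21] that $REC$ is not $\Pi^0_3$. It also yields a necessary and sufficient condition for PA-complete oracles which contains [5, Theorem 16] as a special case. This condition can fail however large the double jump of the oracle is. Finally, it is shown that an omniscient oracle for essentially class consistent partial learning need not satisfy either of the two known sufficient conditions.

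## 2 Notation

Unexplained recursion-theoretic notation is that of Rogers [18]. The partial $A$-recursive functions are $\varphi^A_0,\varphi^A_1,\ldots$, the jump of $A$ is $A'$, and $\mathbb K$ is the halting problem. The one-one recursive function $pad$ satisfies $\varphi_{pad(e,d)}=\varphi_e$. The prefix relation is written $\preceq$, and $f[n]=f(0)\ldots f(n)$. Sets are identified with members of the Cantor space $2^{\mathbb N}$, the class of recursive sets is $REC_{0,1}$, and $[\rho]$ is the class of sets extending the binary string $\rho$.

**Definition 1.** A set $A$ is *high* iff $A'\geq_T\mathbb K'$, *high$_2$* iff $A''\geq_T\mathbb K''$, and *low* iff $A'\equiv_T\mathbb K$. It is *DNR* iff it computes a total function $g$ with $g(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. It is *PA-complete* iff it computes such a $g$ with values in $\{0,1\}$. It has *hyperimmune-free degree* iff every total $A$-recursive function is bounded by a recursive function.

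Every high or PA-complete oracle uniformly computes a list of sets among which all recursive sets occur [11]. For every $X$ there is a PA-complete $A\geq_T X$ with $A'\equiv_T X'$ [12].

The classes $\Sigma^0_n(A)$ and $\Pi^0_n(A)$ are the effective ones relative to $A$. A *$\Pi^0_1$ class* is an effectively closed subclass of a finite product of Cantor spaces, defined without an oracle. It is *special* iff it has no recursive member. By effective compactness, projections of $\Pi^0_1$ classes are $\Pi^0_1$ classes, and emptiness of a $\Pi^0_1$ class is a $\Sigma^0_1$ property of its index.

A *recursive perfect set* is a nonempty closed $U\subseteq2^{\mathbb N}$ without isolated points such that $\{\rho:U\cap[\rho]\neq\emptyset\}$ is recursive. The nonempty sets $U\cap[\rho]$ are its *pieces*. Universal quantification over $U$ preserves $\Pi^0_1$ classes. Given uniformly $\Pi^0_1$ classes which are nowhere dense in $U$, some recursive perfect subset of $U$ misses all of them. It is obtained by *fusion*: in round $i$, shrink each of the current $2^i$ disjoint pieces so that it misses the $i$-th class, and then split it into two.

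A *tree* is a nonempty subset of $\mathbb N^*$ closed under prefixes, and the space of trees carries the product topology. Two classical facts will be used [13]. The set of well-founded trees is $\Pi^1_1$-complete under continuous reductions. Furthermore, the ranks of the members of a Borel set of well-founded trees are bounded by a countable ordinal.

## 3 Learnability

A learner relative to $A$ is a total $A$-recursive function $M:\mathbb N^*\to\mathbb N$. The following criteria are those studied in [5].

**Definition 2.** Let $\mathcal C\subseteq REC$.

i. $M$ *partially learns* $\mathcal C$ iff for every $f\in\mathcal C$ exactly one number occurs infinitely often among $M(f[0]),M(f[1]),\ldots$, and this number is an index of $f$.

ii. $M$ *confidently partially learns* $\mathcal C$ iff it partially learns $\mathcal C$ and, on every $f\in\mathbb N^{\mathbb N}$, exactly one of its outputs occurs infinitely often.

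iii. $M$ *essentially class consistently partially learns* $\mathcal C$ iff it partially learns $\mathcal C$ and, for every $f\in\mathcal C$ and almost all $n$, the function $\varphi_{M(f[n])}$ extends $f[n]$.

An oracle is *omniscient* for a criterion iff some learner relative to it learns $REC$ under this criterion.

Uniqueness of the recurring conjecture will be obtained by a counting device from [5, proof of Theorem 21].

**Remark 3.** Suppose that some number occurs infinitely often in $i_0,i_1,\ldots$, and let $i$ be the least such number. Put $c_n=|\{m<n:i_m<i_n\}|$. Then exactly one pair occurs infinitely often among the $(i_n,c_n)$, and its first component is $i$. Indeed, $c_n$ is eventually constant on $\{n:i_n=i\}$ and tends to infinity on $\{n:i_n>i\}$.

## 4 Confident partial learning

In this section and the next, omniscience refers to confident partial learning. The first result replaces learners by definability.

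**Theorem 4.** *A class $\mathcal C\subseteq REC$ is confidently partially learnable relative to $A$ iff there is a $\Pi^0_3(A)$ class $\mathcal P\subseteq\mathbb N^{\mathbb N}$ with $\mathcal C\subseteq\mathcal P\subseteq REC$.*

**Proof.** Given a confident partial learner $M$ for $\mathcal C$, put
$$\mathcal P=\{f:\forall e\,[M\text{ outputs }e\text{ only finitely often on }f\ \text{ or }\ f=\varphi_e]\}.$$
This class is $\Pi^0_3(A)$ and contains $\mathcal C$. By confidence, all its members are recursive.

Conversely, write the complement of $\mathcal P$ as a union of uniformly $\Pi^0_2(A)$ classes $D_1,D_3,D_5,\ldots$, and put $D_{2e}=\{f:f=\varphi_e\}$. The classes $D_i$ are uniformly $\Pi^0_2(A)$ and cover $\mathbb N^{\mathbb N}$. Choose an $A$-recursive relation $J$ such that $f\in D_i$ iff $J(i,f[n])$ holds for infinitely many $n$.

On input $f[n]$, let $i_n$ be the least $i\leq n$ with $J(i,f[n])$, or $n$ if there is none. Output $pad(\lfloor i_n/2\rfloor,\langle i_n,c_n\rangle)$, with $c_n$ as in Remark 3. On every $f$ exactly one output recurs, and it comes from the least $i$ with $f\in D_i$. If $f\in\mathcal P$, then this $i$ is even and $f=\varphi_{i/2}$. ∎

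Closure under finite unions [5, Theorem 11] follows at once. For oracles one obtains the following.

**Corollary 5.** *An oracle $A$ is omniscient iff $REC$ is $\Pi^0_3(A)$ iff $REC_{0,1}$ is $\Pi^0_3(A)$.*

**Proof.** The first equivalence is Theorem 4. For the second, $REC_{0,1}=REC\cap2^{\mathbb N}$, and a total function is recursive iff its graph is. ∎

No 2-generic set is high or DNR. The next result therefore extends [5, Theorem 17].

**Theorem 6.** *Every omniscient oracle is high or DNR.*

**Proof.** If $A$ is omniscient, then the non-recursive sets form a countable union of $\Pi^0_2(A)$ classes. By Baire's theorem one of these is dense in some $[\rho]$. Write it as $\bigcap_kO_k$ with $O_k$ uniformly $\Sigma^0_1(A)$. The classes $\{X:\rho X\notin O_k\}$ are uniformly $\Pi^0_1(A)$, nowhere dense, and cover $REC_{0,1}$.

By a theorem of Rupprecht [19] (see [3, Theorem 4.2]), such a cover exists iff $A$ computes a function which agrees with each recursive function only finitely often. By [14, Theorem 5.1], this holds iff $A$ is high or DNR. ∎

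Let $\mathrm{Rec}(A)=\{e:\varphi_e^A\in REC\}$. This index set is always $\Sigma^0_3(A)$. For PA-complete oracles, its complexity decides omniscience.

**Theorem 7.** *If $A$ is omniscient, then $\mathrm{Rec}(A)\leq_TA''$. If $B\leq_TA$ is PA-complete and $\mathrm{Rec}(B)\leq_TA''$, then $A$ is omniscient. In particular, a PA-complete oracle $A$ is omniscient iff $\mathrm{Rec}(A)\leq_TA''$.*

**Proof.** If $REC$ is $\Pi^0_3(A)$, then so is $\mathrm{Rec}(A)$. Thus $\mathrm{Rec}(A)$ is $\Delta^0_3(A)$.

For the second assertion, take a uniformly $B$-recursive list $X_0,X_1,\ldots$ containing all recursive sets. Then $I=\{i:X_i\text{ is recursive}\}$ is $\Delta^0_3(A)$, and
$$Y\in REC_{0,1}\iff\exists i\,[Y=X_i]\ \wedge\ \forall i\,[Y\neq X_i\vee i\in I].$$
The right-hand side is $\Pi^0_3(A)$. ∎

If $B$ is low, then $\mathrm{Rec}(B)\leq_TB'''\equiv_T\mathbb K''$, which gives [5, Theorem 16]. The lowness assumption of that theorem cannot simply be dropped.

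**Theorem 8.** *For every $C\geq_T\mathbb K'$ there is a PA-complete oracle $A$ with $A''\equiv_TC$ which is not omniscient.*

**Proof.** A set $X\subseteq\mathbb N\times\mathbb N$ is built by Silver-style forcing, recursively in $C$. At each stage there is a recursive function $p:\mathbb N\times\mathbb N\to\{0,1,*\}$. Finitely many of its rows have no stars, and all others have infinitely many. Initially every entry is a star. To *fill* a star is to replace it by $0$ or $1$, and a *completion* fills all stars. Stage $e$ has three steps.

1. Ask $\mathbb K'$ whether, for some $y$, one can fill finitely many stars so that $\varphi_e^Y(y)\uparrow$ for every completion $Y$. If so, do this.

   Otherwise run the following recursive procedure. In round $y$, reserve one more star, arranging that every row with stars is served infinitely often. For each assignment of values to the reserved stars in turn, fill finitely many unreserved stars so that $\varphi_e^Y(y)\downarrow$ for all completions $Y$ with this assignment. The negative answer guarantees that this is possible. End the round by filling the least unreserved star. The result is a recursive function whose stars are the reserved ones, and $\varphi^Y_e$ is total for all its completions $Y$.

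2. For all $k,d\leq e$ such that row $k$ has stars and $\varphi_d$ is total, fill one star so that row $k$ differs from $\varphi_d$. Also fill the least remaining star.

3. Fill with $0$ all stars of row $k$, where $k$ is the $e$-th element in a fixed $C$-recursive enumeration of $C'$.

Let $X$ be the resulting set. Step 1 decides whether $\varphi_e^X$ is total, so $X''\leq_TC$. By steps 2 and 3, row $k$ is recursive iff $k\in C'$. Hence $C'\leq_m\mathrm{Rec}(X)$. Both $C$ and its complement are therefore $\Sigma^0_3(X)$, and so $X''\equiv_TC$.

Choose a PA-complete $A\geq_TX$ with $A'\equiv_TX'$. Then $A''\equiv_TC$ and $C'\leq_m\mathrm{Rec}(A)$. By Theorem 7, $A$ is not omniscient. ∎

## 5 The omniscient oracles for confident partial learning

Every high oracle is omniscient, since explanatory learnability implies confident partial learnability [1, 5]. Together with Theorem 7, this gives an arithmetical description of omniscience on the high or PA-complete oracles. The main theorem shows that no such description exists on the remaining ones.

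**Theorem 9.** *There is a continuous map $T\mapsto A_T$ from trees to oracles such that $A_T$ is never high or PA-complete, and $A_T$ is omniscient iff $T$ is well-founded.*

The oracle will enumerate the complements of a sequence of closed classes, with every recursive set lying in infinitely many of these classes. A non-recursive set lying in infinitely many of them will determine an infinite branch of $T$. Conversely, an infinite branch will produce a non-recursive set which lies in every $\Sigma^0_2(A_T)$ class containing $REC_{0,1}$.

Three ideas are borrowed from set theory. Protecting finitely many points and then using compactness goes back to Miller's analysis of eventually different forcing [16]. Lemma 12 is modelled on the proof of the Galvin–Mycielski–Solovay theorem on strong measure zero sets (see [2]). The use of a tree to control a generic object is in the spirit of Steel [22]. No results from these sources are assumed.

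A *point* is a pair $(c,Y)\in\mathbb N\times2^{\mathbb N}$, with *column* $c$ and *value* $Y$. A set is *plain* iff it is recursive or belongs to a special $\Pi^0_1$ class, and a point is plain iff its value is. In any $\Pi^0_1$ class of tuples of points, the length of the tuples and the column of each entry are understood to be fixed.

**Definition 10.** A *block* is a $\Pi^0_1$ class $R$ of pairs $(X,W)$, where $X\in2^{\mathbb N}$ and $W$ is a possibly empty tuple of points, whose *base*
$$U(R)=\{X:\exists W\,(X,W)\in R\}$$
is a recursive perfect set. The member $(X,W)$ lies *over* $X$, and $R|U$ consists of the members over elements of $U$. A *subblock* of $R$ is a block contained in $R$. A block *refines* $R$ iff deleting some number, possibly zero, of final entries from its tuples maps it into $R$.

The *range* of coordinate $i$ is $\{W_i:(X,W)\in R\}$. The coordinate and its range are *plain* iff all points in the range are plain. They are *wild* iff the coordinate is plain in no subblock. A block is *sorted* iff each coordinate is plain or wild.

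Being plain and being wild both pass to subblocks. The following observation will be used repeatedly.

$(*)$ If a $\Pi^0_1$ class $Q\subseteq R$ contains no subblock, then its projection to $U(R)$ is nowhere dense in $U(R)$.

Indeed, the projection is closed. If it contained a piece, then the part of $Q$ over this piece would be a subblock.

**Lemma 11.**

(a) *Every nonempty $\Pi^0_1$ class of tuples of points has a nonempty $\Pi^0_1$ subclass in which all entries are plain.*

(b) *Every block has a member, called central, each of whose neighbourhoods contains a subblock.*

(c) *Any finitely many blocks can be replaced by sorted subblocks such that no value occurs in wild ranges of two of them.*

**Proof.** (a) Treat the coordinates in turn. If a recursive value occurs in the current coordinate, fix this value. Otherwise the values in this coordinate form a special class.

(b) If not, compactness gives a cover of the block by finitely many relatively clopen classes which contain no subblock. By $(*)$, the base would be a finite union of nowhere dense sets.

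(c) First make each coordinate in turn plain if this is possible. This sorts the blocks. It now suffices to separate one wild coordinate $i$ of a block $R$ from one wild coordinate $i'$ of another block $S$, since separation persists in subblocks.

Let $Y$ be the $i'$-th value of a central member of $S$. Suppose that, for some $\rho\not\preceq Y$, there is a subblock of $R$ in which all $i$-th values extend $\rho$. Then take this subblock, together with a subblock of $S$ in which no $i'$-th value extends $\rho$.

Suppose that there is no such $\rho$, and fix $n$. By $(*)$, the members of $R$ whose $i$-th value differs from $Y$ below $n$ have a nowhere dense projection. The other members thus have a dense closed projection, which is all of $U(R)$. By compactness, $Y$ belongs to the $\Pi^0_1$ class of sets which occur as an $i$-th value over every $X\in U(R)$. By (a), this class has a nonempty $\Pi^0_1$ subclass of plain sets. Restricting the $i$-th value to that subclass gives a subblock in which $i$ is plain, a contradiction. ∎

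The next lemma says that wild ranges can be made so thin that a union of nowhere dense sets indexed by their points is still nowhere dense. For a relation $H$, write $H(w)=\{X:(w,X)\in H\}$.

**Lemma 12.** *Let $Z$ be the union of the wild ranges of sorted blocks $R_1,\ldots,R_r$, and let $U$ be a recursive perfect set. Let $H\subseteq Z^m\times U$ be a $\Pi^0_1$ class such that every $H(w)$ is nowhere dense in $U$. Then there are recursive perfect sets $U_b\subseteq U(R_b)$ such that $\bigcup\{H(w):w\in\widetilde Z^m\}$ is nowhere dense in $U$, where $\widetilde Z$ is the union of the wild ranges of the blocks $R_b|U_b$.*

**Proof.** By a recursive homeomorphism, assume that $U=2^{\mathbb N}$. The proof is by induction on $m$, and the case $m=0$ is trivial. For $m>0$, write $w=(v,u)$ with $v\in Z$ and $u\in Z^{m-1}$.

Define a recursive function $h$ by letting $h(0)=0$ and searching for a number $l=h(n+1)>h(n)$ with the following property.

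> For all binary strings $\xi$ of length $h(n)$ and $\rho$ of length $l$, and all $u\in Z^{m-1}$, there is an $\eta\succeq\xi$ of length $l$ such that $[\eta]$ misses $H(v,u)$ for every $v\in Z$ whose value extends $\rho$.

For given $\xi$ and $\rho$, the tuples $u$ violating this form a $\Pi^0_1$ class. So the property is $\Sigma^0_1$. To see that some $l$ has it, fix $\xi$, a set $Y$ and a tuple $u$. Only finitely many $v\in Z$ have value $Y$, so some $[\eta]\subseteq[\xi]$ misses $H(v,u)$ for all these $v$. Since $H$ is compact, the same $\eta$ works throughout a neighbourhood of $(Y,u)$. Finitely many such neighbourhoods cover $2^{\mathbb N}\times Z^{m-1}$. Hence every sufficiently large $l$ has the property.

Let $\rho_n=\varphi_n(0)\ldots\varphi_n(h(n+1)-1)$ if this string is defined and binary. Put
$$D_a=\{Y:\text{there is no }n\geq a\text{ such that }\rho_n\text{ is defined and }\rho_n\preceq Y\}.$$
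The classes $D_a$ are uniformly $\Pi^0_1$. They are special, because every recursive set has arbitrarily large indices. For a wild coordinate $i$ of $R_b$, the members whose $i$-th value lies in $D_a$ therefore contain no subblock. By $(*)$ and fusion, one can restrict each $R_b$ to a recursive perfect subset of its base so that the new union $Z_1$ of the wild ranges has no value in any $D_a$.

For $u\in Z_1^{m-1}$, put $H_1(u)=\bigcup_{v\in Z_1}H(v,u)$. This defines a $\Pi^0_1$ class $H_1$. To see that $H_1(u)$ is nowhere dense, take any binary string and extend it to a string $\xi_a$ of length $h(a)$ for some $a$. By compactness there is an $a'>a$ such that every value in $Z_1$ extends some defined $\rho_n$ with $a\leq n<a'$.

For $n=a,\ldots,a'-1$, extend $\xi_n$ to a string $\xi_{n+1}$ of length $h(n+1)$. Whenever $\rho_n$ is defined, choose this extension by the displayed property for $\xi_n$, $\rho_n$ and $u$. Then $[\xi_{a'}]$ misses $H_1(u)$. The induction hypothesis, applied to $H_1$ and the restricted blocks, completes the proof. ∎

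Fix a recursive list $B_0,B_1,\ldots$ of the *basic sets* $\{c\}\times[\rho]$ in which each occurs infinitely often. For a finite or infinite binary sequence $s$, put
$$O(s)=\bigcup\{B_i:s(i)=1\}.$$
A tuple of points, or a member of a block, *misses* $O(s)$ iff none of its points lies in $O(s)$.

The $\Sigma^0_2(A)$ subclasses of $2^{\mathbb N}$ are exactly the classes
$$V_j^A=\{X:\exists k\ \varphi_j^{A\oplus X}(k)\uparrow\}.$$
Let $t$ be a binary string and $F$ a finite tuple of points. Say that $(t,F)$ *secures* $(X,j,k)$ iff $F$ misses $O(t)$ and there is no string $t'\succeq t$ such that $F$ misses $O(t')$ and $\varphi_j^{t'\oplus X}(k)\downarrow$. Here the computation may query its first oracle only below $|t'|$.

Securing is a uniformly $\Pi^0_1$ property of $(F,X)$. It persists when $F$ is reordered or enlarged by points outside $O(t)$. If $(t,F)$ secures $(X,j,k)$, $t\preceq A$ and $F$ misses $O(A)$, then $X\in V_j^A$.

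**Definition 13.** A *condition* $p$ consists of a binary string $s_p$, a number $N_p$, a possibly empty special class $E_p\subseteq2^{\mathbb N}$, and finitely many labelled blocks. All ranges of these blocks must lie in columns below $N_p$ and be disjoint from $O(s_p)$.

The *free area* of $p$ is $\{(c,Y):c\geq N_p,\ Y\notin E_p\}$. The *zone* of $p$ is the union of its free area and all its ranges. A condition $q$ *extends* $p$ iff $s_q\succeq s_p$, the zone of $q$ is contained in that of $p$, and each block of $p$ is refined by the block of $q$ with the same label.

The condition $p$ *rejects* $(X,j)$ iff there are no extension $q$ of $p$, tuple $F$ from the zone of $p$ and number $k$ such that $(s_q,F)$ secures $(X,j,k)$.

Extension is reflexive and transitive, and rejection passes to extensions. Rejection allows one to keep $X$ out of $V_j^A$.

**Lemma 14.** *If $p$ rejects $(X,j)$, then for every $k$ there is an extension $q$ with $\varphi_j^{s_q\oplus X}(k)\downarrow$, obtained by lengthening the string and passing to subblocks.*

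**Proof.** Choose a central member of each block, and let $F$ list all their points. The tuple $F$ misses $O(s_p)$, but $(s_p,F)$ does not secure $(X,j,k)$. So there is a $t\succeq s_p$ such that $F$ misses $O(t)$ and $\varphi_j^{t\oplus X}(k)\downarrow$. As $O(t)$ is clopen, centrality gives a subblock of each block whose members all miss $O(t)$. Take these subblocks and $s_q=t$. ∎

The following lemma is the main step. It deals with one class $V_j^A$ by creating a new block. In the columns already in use, the new block takes all its non-plain points from a single prescribed old block.

**Lemma 15.** *Let $p$ be a condition with sorted blocks, let $R$ be one of them, and let $j\in\mathbb N$. There is an extension $q$, whose blocks are subblocks of the old ones together with one new block $R^*$ refining $R$, with the following properties.*

(a) *Every non-plain point in a range of $R^*$ whose column is below $N_p$ lies in a range of $R$.*

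(b) *Either there is a $k$ such that $(s_q,W)$ secures $(X,j,k)$ for all $(X,W)\in R^*$, or $q$ rejects $(X_0,j)$ for some recursive set $X_0$.*

**Proof.** Put $U=U(R)$. A *source* is one of the following:

1. a wild range of a block of $p$;
2. a plain range of a block of $p$;
3. a basic set contained in the free area of $p$;
4. for a coordinate $i$ of $R$, the set $\{W_i:(X,W)\in R\}$, which depends on a parameter $X\in U$.

A *pattern* $\pi$ consists of a string $t\succeq s_p$, a number $k$ and a finite list of sources, with repetitions allowed. The patterns can be recursively enumerated, as $[\rho]\cap E_p=\emptyset$ is a $\Sigma^0_1$ condition.

Let $Q_\pi$ be the class of all $(X,W,F,w)$ such that

- $(X,W)\in R$;
- $w$ has one entry from each listed source of kind 1;
- $F$ has one entry from each other listed source, taken with parameter $X$;
- $(t,WFw)$ secures $(X,j,k)$.

Let $H_\pi$ be the projection of $Q_\pi$ to $(w,X)$. Both classes are $\Pi^0_1$, uniformly in $\pi$. Call $t$ *admissible* iff every block of $p$ has a subblock whose members all miss $O(t)$.

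*Case 1: for some pattern $\pi$ with admissible $t$, some $H_\pi(w)$ contains a piece $C$ of $U$.* The tuples $w$ with $C\subseteq H_\pi(w)$ form a nonempty $\Pi^0_1$ class. By Lemma 11(a), it has a nonempty $\Pi^0_1$ subclass $P$ with plain entries. Put
$$R^*=\{(X,WFw):(X,W,F,w)\in Q_\pi,\ X\in C,\ w\in P\}.$$
This is a block with base $C$ which refines $R$. Its ranges lie in the zone of $p$ and are disjoint from $O(t)$.

Let $s_q=t$ and $E_q=E_p$. Replace the old blocks by subblocks missing $O(t)$, and take $N_q\geq N_p$ above all columns of $R^*$. The first alternative of (b) holds. Property (a) holds because the entries of $w$ and those from sources of kind 2 are plain, entries from sources of kind 3 have columns at least $N_p$, and all other entries lie in ranges of $R$.

*Case 2: otherwise.* Perform a simultaneous fusion. At each round there are finitely many disjoint pieces of the base of each block of $p$ and, separately, one piece $C$ of $U$. Initially these are the whole bases. Let $\widetilde Z$ denote the union of the wild ranges of the blocks restricted to their current pieces.

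In the round for a pattern $\pi$, with string $t$ and $m$ sources of kind 1, search for a way to shrink all the pieces, including $C$, so that one of the following holds:

- $(\alpha)$ for some block, no member over its current pieces misses $O(t)$;
- $(\beta)$ $H_\pi\cap(\widetilde Z^m\times C)=\emptyset$.

Both conditions are $\Sigma^0_1$, and both persist under further shrinking.

The search succeeds. If $t$ is not admissible, then $(*)$ shows that $(\alpha)$ can be achieved. If $t$ is admissible, then all $H_\pi(w)$ are nowhere dense, since Case 1 fails. Regard the restriction of a block to each single piece as a separate block, and apply Lemma 12 to these blocks and $H_\pi\cap(\widetilde Z^m\times U)$. This gives a nonempty subset of each piece such that the union of the $H_\pi(w)$, taken over all tuples $w$ from the wild ranges over these subsets, is nowhere dense.

Choose one element of each of these subsets, and an element of $C$ outside this union. Let the pieces shrink to the chosen elements. The compact sets $H_\pi\cap(\widetilde Z^m\times C)$ then decrease, and their intersection is empty because the blocks are compact. So one of them is empty, which gives $(\beta)$.

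End the round by splitting each piece of each block into two and lengthening the string which defines $C$. In the limit, the pieces of each block $S$ give a recursive perfect set $U_S\subseteq U(S)$, and the pieces $C$ converge to a recursive set $X_0\in U$.

By Lemma 11(a), choose a nonempty $\Pi^0_1$ class $P\subseteq\{W:(X_0,W)\in R\}$ with plain entries. Let $q$ have the same string, number and special class as $p$. Its blocks are the $S|U_S$ and
$$R^*=\{(X,WW'):(X,W)\in R|U_R,\ W'\in P\}.$$
Then $q$ extends $p$ and (a) holds.

It remains to show that $q$ rejects $(X_0,j)$. Suppose that some extension of $q$ has string $t$ and that $(t,G)$ secures $(X_0,j,k)$, where $G$ is a tuple from the zone of $q$. Each entry of $G$ lies in a wild range of some $S|U_S$, or in a source of kind 2, 3 or 4 with parameter $X_0$. Reorder $G$ as $Fw$, where $w$ consists of the entries of the first sort. Let $\pi$ be the pattern given by $t$, $k$ and the corresponding sources.

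The extension has a block refining $R^*$, so some $W\in P$ misses $O(t)$. Hence $(X_0,W,F,w)\in Q_\pi$, and the round for $\pi$ did not achieve $(\beta)$. The extension also has a block refining each $S|U_S$, so each $S|U_S$ has a member missing $O(t)$. Thus the round did not achieve $(\alpha)$ either, a contradiction. ∎

**Proof of Theorem 9.** Fix a list $\tau_0,\tau_1,\ldots$ of $\mathbb N^*$ without repetitions in which every string comes after its proper prefixes. Let $Y_1,Y_2,\ldots$ list the recursive sets, each infinitely often, and let $E_1,E_2,\ldots$ list the special subclasses of $2^{\mathbb N}$. The last two lists need not be effective.

Given a tree $T$, construct conditions $p_0,p_1,\ldots$, each extending the previous one, whose blocks are labelled by nodes of $T$. The condition $p_0$ has the empty string, $N=0$ and $E=\emptyset$. Its only block has label $\tau_0$, base $2^{\mathbb N}$ and no coordinates. Stage $n\geq1$ obtains $p_n$ by the following steps, where $s,N,E$ denote the current data.

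1. If $\tau_n\in T$, apply Lemma 15 to the block of the parent of $\tau_n$, with $j=|\tau_n|-1$. Label the new block by $\tau_n$. If the second alternative of (b) is obtained, record the pair $(X_0,j)$.
2. Apply Lemma 14 to every pair recorded so far and every $k\leq n$.
3. Choose a column $c\geq N$ not met by $O(s)$. Append the constant entry $(c,Y_n)$ to the block of $\tau_0$. Replace $N$ by $c+1$ and $E$ by $E\cup E_n$.
4. Pass to subblocks whose bases omit $Y_n$, and then apply Lemma 11(c).
5. Lengthen $s$ by at least one bit, adding to $O(s)$ exactly those $B_i$ with $i\leq n$ which are disjoint from the zone.

Each step gives an extension. In step 3 this uses that the recursive set $Y_n$ is not in $E$.

There are only countably many conditions, so all choices can be made by a fixed rule. Then $p_n$ depends only on $T\cap\{\tau_0,\ldots,\tau_n\}$. Hence $A=A(T)=\bigcup_ns_{p_n}$ depends continuously on $T$.

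Write $N_n=N_{p_n}$; these numbers tend to infinity. Say that a point *survives* iff it is not in $O(A)$. The ranges are closed and the zones decrease, so step 5 ensures the following.

$(**)$ Every surviving point with column below $N_n$ lies in a range of $p_n$.

**Claim 16.** *If $T$ is well-founded, then $A(T)$ is omniscient.*

Consider the $\Pi^0_3(A)$ class
$$\mathcal S=\{Y:(c,Y)\text{ survives for infinitely many }c\}.$$
The points added in step 3 stay in the ranges of all later conditions and therefore survive. Thus $REC_{0,1}\subseteq\mathcal S$.

By $(**)$, every surviving point lies in the zones of almost all $p_n$, and hence in all these zones. So if $Y\in E_n$, then no $(c,Y)$ with $c\geq N_n$ survives. Therefore $\mathcal S$ has no non-recursive plain member.

Suppose that $Y\in\mathcal S$ is not plain. Fix a surviving point $(c_0,Y)$ and an $n_0$ with $c_0<N_{n_0}$. For $n\geq n_0$, this point lies in a range of $p_n$, which must be wild. By step 4, exactly one block of $p_n$ has the value $Y$ in any of its ranges. Let $\sigma_n\in T$ be the label of this block.

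Now let $n>n_0$. During stage $n$, no old block acquires a non-plain point. If the new block has $(c_0,Y)$ in a range, then by Lemma 15(a) so did the block of its parent. Consequently, either $\sigma_n=\sigma_{n-1}$, or $\sigma_n=\tau_n$ and this node is a child of $\sigma_{n-1}$.

As $Y\in\mathcal S$, there are infinitely many $n>n_0$ for which some $(c,Y)$ with $N_{n-1}\leq c<N_n$ survives. By $(**)$, such a point lies in a range of $p_n$. This range belongs to the new block, since the old blocks have no non-plain points in these columns. So the second possibility occurs infinitely often, and the nodes $\sigma_n$ form an infinite branch of $T$. This is a contradiction. Hence $\mathcal S=REC_{0,1}$, and the claim follows from Corollary 5.

**Claim 17.** *If $T$ has an infinite branch, then $A(T)$ is not omniscient, not high and not PA-complete.*

Fix an infinite branch. Let $R_n$ be the block of $p_n$ whose label is the longest node of this branch treated so far. Then $R_{n+1}$ refines $R_n$. By compactness there are a set $X$ and a finite or infinite sequence $W$ of points such that, for every $n$, the pair consisting of $X$ and the appropriate initial part of $W$ belongs to $R_n$. All points of $W$ survive, and $X$ is non-recursive by step 4.

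Suppose that $V_j^A\supseteq REC_{0,1}$, and consider the stage which treats the node of length $j+1$ on the branch. If a pair $(X_0,j)$ had been recorded there, then step 2 would make $\varphi_j^{A\oplus X_0}$ total. The recursive set $X_0$ would then be outside $V_j^A$. So the first alternative of Lemma 15(b) was obtained. A prefix of $A$ and an initial part of $W$ thus secure $(X,j,k)$ for some $k$, and therefore $X\in V_j^A$.

Hence $X$ lies in every $\Sigma^0_2(A)$ class containing $REC_{0,1}$. Every $\Pi^0_3(A)$ class is an intersection of $\Sigma^0_2(A)$ classes, so $REC_{0,1}$ is not $\Pi^0_3(A)$ and $A$ is not omniscient.

If $A$ were high or PA-complete, it would compute a list containing all recursive sets. The members of this list form a $\Sigma^0_2(A)$ class, so $X$ would be among them. But then $2^{\mathbb N}\setminus\{X\}$ would be a $\Sigma^0_1(A)$ class containing $REC_{0,1}$ and omitting $X$. This proves the claim.

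Finally, the trees $T$ for which $A(T)$ is high or PA-complete form a Borel set. By Claim 17 they are all well-founded, so there is a well-founded tree $T_0$ whose rank exceeds all their ranks. Put $A_T=A(T\cup T_0)$. The tree $T\cup T_0$ never belongs to that Borel set, and it is well-founded iff $T$ is. The theorem now follows from Claims 16 and 17. ∎

**Corollary 18.** *The set of omniscient oracles for confident partial learning is $\Pi^1_1$-complete. In particular, it is neither Borel nor analytic. It contains oracles which are neither high nor PA-complete.*

**Proof.** By Corollary 5, $A$ is omniscient iff there is an index $e$ such that, for all $Y$, the set $Y$ is in the $e$-th $\Pi^0_3(A)$ class iff it is recursive. This is a $\Pi^1_1$ condition on $A$. The rest follows from Theorem 9. ∎

## 6 Essentially class consistent partial learning

For this criterion, oracles of hyperimmune degree are omniscient by [10], and PA-complete oracles are omniscient by [5, Theorem 26]. The next theorem shows that there are others. It also shows that the analogue of Theorem 6 fails.

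The closest earlier results concern covering the recursive sets. Rupprecht [20] found a hyperimmune-free, non-DNR oracle relative to which they form a Schnorr null class, and Kjos-Hanssen, Stephan and Terwijn [15] studied related notions of guessing correctly infinitely often. A learner must in addition make only finitely many inconsistent guesses along each recursive function. The proof combines fusion with forcing by $\Pi^0_1$ classes [12].

**Theorem 19.** *There is an omniscient oracle for essentially class consistent partial learning which has hyperimmune-free degree and is not DNR.*

**Proof.** The oracle will be a set $A\subseteq\mathbb N^*$, with strings coded by numbers. The *label* of the number $\langle d,i\rangle$, and of every string of this length, is $d$. A string with label $d$ is *true* iff $\varphi_d$ extends it, and *false* otherwise. The true strings form an r.e. set. A set of strings is *truthful* iff all its members are true.

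For recursive $L\subseteq\mathbb N$, let $\mathcal G(L)$ be the $\Pi^0_1$ class of all $G\subseteq\mathbb N^*$ which contain at most one string of each length and only strings with lengths in $L$. Call $L$ *rich* iff it contains infinitely many numbers of each label. Write $G[a,b)$ for the set of members of $G$ with lengths in $[a,b)$.

List the recursive functions without repetition as $f_0,f_1,\ldots$. At the start of stage $e$ there are a rich recursive set $L$, a $\Pi^0_1$ class $P\subseteq\mathcal G(L)$ containing all truthful members of $\mathcal G(L)$, and a recursive operator $\Gamma:\mathcal G(L)\to\mathcal G(\mathbb N)$. For every $G\in\mathcal G(L)$ they satisfy:

- (i) every member of $G$ which is not a prefix of any of $f_0,\ldots,f_{e-1}$ lies in $\Gamma(G)$;
- (ii) all but finitely many false members of $\Gamma(G)$ lie in $G$.

Initially $L=\mathbb N$, $P=\mathcal G(\mathbb N)$ and $\Gamma$ is the identity. Each step replaces $(L,P,\Gamma)$ by some $(L_1,P_1,\Gamma\circ\Delta)$, where $\Delta:\mathcal G(L_1)\to\mathcal G(L)$ is a recursive operator and $\Delta(P_1)\subseteq P$. The nonempty compact classes $\Gamma(P)$ thus decrease, and $A$ is taken from their intersection. Stage $e$ has two steps.

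*Step 1: providing for $f_e$.* Choose an index $d$ of $f_e$. Let $L_0$ consist of every second number in $L$ with label $d$, and put $L_1=L\setminus L_0$. Obtain $\Delta(G)$ from $G$ by removing all prefixes of $f_e$ and then adding the prefixes of $f_e$ with lengths in $L_0$. This preserves truthfulness, so one can take $P_1=\Delta^{-1}(P)$.

By (i), $\Gamma(\Delta(G))$ contains infinitely many prefixes of $f_e$ with label $d$. By (ii), it contains only finitely many false prefixes of $f_e$. The same is therefore true of $A$. The new triple satisfies (i) and (ii) with $e+1$ in place of $e$.

*Step 2: dealing with $\varphi_e^A$.* For the current triple, consider the classes
$$\mathcal O_y=\{G\in\mathcal G(L):G\notin P\ \text{ or }\ \varphi_e^{\Gamma(G)}(y)\downarrow\},$$
which are uniformly effectively open in $\mathcal G(L)$.

Suppose first that there are $y$, $n$ and $F\in\mathcal G(L\cap[0,n))$ such that $F\cup G\notin\mathcal O_y$ for every truthful $G\in\mathcal G(L\setminus[0,n))$. Put $L_1=L\setminus[0,n)$, $\Delta(G)=F\cup G$ and $P_1=\{G:\Delta(G)\notin\mathcal O_y\}$. As $F$ is finite, (i) and (ii) are preserved. In this case $\varphi_e^A(y)\uparrow$.

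Suppose now that there are no such $y,n,F$. Fix $y$ and $n$. Since $\mathcal O_y$ is open, for every $F\in\mathcal G(L\cap[0,n))$ there are a clopen neighbourhood $\mathcal N$ of $F$, a number $n'>n$ and a truthful $F'\in\mathcal G(L\cap[n,n'))$ such that
$$\{G\in\mathcal G(L):G[0,n)\in\mathcal N,\ G[n,n')=F'\}\subseteq\mathcal O_y.$$
The triples $(\mathcal N,n',F')$ with $F'$ truthful and this inclusion can be enumerated, and the inclusion persists when $n'$ is increased. By compactness, one can effectively find finitely many such triples, with a common $n'$, whose neighbourhoods cover $\mathcal G(L\cap[0,n))$. Choosing the first applicable triple defines a recursive operator $F\mapsto F'$.

Let $n_0=0$. Given $n_y$, apply this procedure to $y$ and $n_y$, obtaining a number $n'_y$ and an operator $\Theta_y$. Then choose $l_y\geq n'_y$ in $L$ and put $n_{y+1}=l_y+1$. Make these choices recursively, so that every label is used infinitely often. The set $L_1=\{l_y:y\in\mathbb N\}$ is recursive and rich. For $G\in\mathcal G(L_1)$, define $\Delta(G)$ inductively by
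$$\Delta(G)[n_y,n'_y)=\Theta_y\bigl(\Delta(G)[0,n_y)\bigr),\qquad \Delta(G)[n'_y,n_{y+1})=G[n'_y,n_{y+1}).$$
Then $\Delta(G)$ lies in every $\mathcal O_y$ and arises from $G$ by adding true strings. So $P_1=\Delta^{-1}(P)$ contains all truthful members of $\mathcal G(L_1)$, and (i) and (ii) are preserved. For all $G\in P_1$, the function $\varphi_e^{\Gamma(\Delta(G))}$ is total. By effective compactness, one recursive function bounds all these functions.

Moreover, $\emptyset\in P_1$ and $\Gamma(\Delta(\emptyset))$ is recursive. Hence $\varphi_e^{\Gamma(\Delta(\emptyset))}$ is a total recursive function $\varphi_a$. Its computation on input $a$ depends on only finitely many bits of the argument $\emptyset$. Delete finitely many lengths from $L_1$, and restrict $P_1$ and $\Delta$ accordingly, so that all $G\in\mathcal G(L_1)$ agree with $\emptyset$ on these bits. This ensures that $\varphi_e^A(a)=\varphi_a(a)\downarrow$, and it ends the stage.

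By step 2, $A$ has hyperimmune-free degree and is not DNR. It remains to give the learner. On input $f[n]$, let $d_n$ be the label of $f[n]$ if $f[n]\in A$. Otherwise let $d_n>n$ be an index of the function $f[n]0^\infty$. Output
$$pad(d_n,|\{m<n:d_m<d_n\}|).$$
Let $f$ be recursive. By step 1, $\varphi_{d_n}$ extends $f[n]$ for almost all $n$, and some number occurs infinitely often among the $d_n$. Every such number is therefore an index of $f$. By Remark 3, the learner essentially class consistently partially learns $REC$. ∎

## 7 Conclusion

Confident partial learnability relative to $A$ coincides with being contained in a $\Pi^0_3(A)$ class of recursive functions. On the high or PA-complete oracles, omniscience has an exact arithmetical description. On the remaining oracles it is $\Pi^1_1$-complete, so there is no general characterisation by Borel properties of Turing degrees.

The situation for essentially class consistent partial learning is different. Its definition refers only to recursive inputs, so its omniscient oracles form an arithmetical class. Theorem 19 shows that this class properly contains the oracles which are PA-complete or of hyperimmune degree. A description of it in familiar degree-theoretic terms is not obtained here and remains open.
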